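\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf Optimal Consensus on Infinite Undirected Networks:\\ Recurrence and the Computation of Intersections of Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consensus--projection flow of Shi, Johansson and Hong leads finitely many agents to agree within the intersection of their convex sets. We determine how this computation depends on the size and shape of the network. We consider finite or infinite graphs of bounded degree, with bounded, symmetric, switching weights that activate every link in every time window of a fixed length. The sets have a common point and lie in a space of dimension at least two.

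For every such switching signal, the worst-case time-averaged squared residual of an agent equals the reciprocal of a truncated Green function of the graph, up to constants independent of the number of agents. Hence the flow reaches an optimal consensus in the mean, for all sets and bounded initial states, if and only if the graph is recurrent. The same dichotomy holds without time averaging for periodic weights on any graph, and for arbitrary admissible switching on the lattices $\Z^d$, where the condition is $d\le2$. It does not hold without averaging in general. We construct a recurrent tree on which arbitrarily small symmetric fluctuations of the weights destroy optimal consensus.
\end{abstract}

{\bf Keywords:} Multi-agent systems, Optimal consensus, Intersection computation, Infinite networks, Recurrence

\section{Introduction}

Distributed algorithms are intended for networks too large to be coordinated from one place. A convergence theorem for a fixed number of agents therefore leaves a basic question open: does an agent obtain a good answer in a time that does not grow with the network? The limiting form of this question is whether the algorithm works on an infinite network.

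A model problem is the computation of a point in the intersection of convex sets $X_i$, each known to one agent. Nedi\'c, Ozdaglar and Parrilo \cite{nop} solved it by projected consensus. Shi, Johansson and Hong \cite{sjh} introduced the flow
$$
\dot x_i=\sum_j a_{ij}(t)(x_j-x_i)+P_{X_i}(x_i)-x_i .
$$
They proved that it reaches an optimal consensus under uniform joint strong connectivity and, for bidirectional links, under infinite joint connectivity. Later work treated general convex objectives \cite{spj}, linear equations \cite{sah}, weaker connectivity \cite{pcc}, and convergence rates \cite{nl}. All these results concern finitely many agents, and their arguments deteriorate as that number grows.

For linear dynamics with fixed weights, the effect of size is known to be governed by random walks and electrical resistance. A single stubborn voter converts the lattice $\Z^d$ exactly when $d\le2$ \cite{mob}. Related effects occur in noisy formations \cite{bjmp} and in the distribution of influence in large consensus networks \cite{fd}. The flow above adds two difficulties. Every agent carries its own nonlinearity, and switching links remove both the spectral theory and the symmetry of the transition kernel.

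In this paper we study the flow on graphs of bounded degree, with symmetric weights that are bounded and persistently active. We obtain three results.
\begin{itemize}
\item The worst-case time-averaged squared residual of an agent $o$ up to time $T$ has the order $1/g_T(o)$. Here $g_T(o)$ is the expected time, discounted at rate $1/T$, that a random walk from $o$ spends at $o$. Both bounds hold for every admissible switching signal and are uniform in the graph. Thus recurrence is the exact condition for optimal consensus in the mean.
\item Recurrence is also the exact condition for optimal consensus in the original sense, if the weights are periodic or the graph is $\Z^d$. In particular, a switching planar lattice computes the intersection of infinitely many arbitrary convex sets. A cubic lattice can fail to intersect two lines held by neighbors.
\item On general graphs, recurrence is not sufficient. There is a recurrent tree on which all admissible periodic weights succeed, while certain weights that stay within any prescribed $\varepsilon$ of $1$ fail.
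\end{itemize}

The lattice result needs heat kernel bounds. These are known for time-dependent conductances bounded away from zero \cite{gos,dd}. We prove them for links that switch off, following Nash \cite{nash} and Moser \cite{moser}. Averaging degenerate conductances over time was used for upper bounds in \cite{mo}.

The third result says that a continuous-time random walk on a recurrent graph can escape forever under symmetric rates that are chosen in advance and converge uniformly to $1$. Other instabilities of walks in changing environments appear in \cite{abgk,hk}. In the examples we know, either the environment reacts to the walker or the reversing measure changes with time. Neither happens here. That bounded changes of conductance can greatly distort harmonic measure is an idea from \cite{lyons,ben}.

Section 2 collects background material, and Section 3 states the problem and the results. Sections 4, 5 and 6 treat convergence in the mean, convergence without averaging, and the counterexample. Section 7 concludes. The heat kernel bounds are proved in the Appendix.

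\section{Preliminaries}

We recall some facts on graphs and random walks \cite{lp,bar}, convex sets, and nonexpansive maps.

Let $\G=(\mathcal V,\mathcal E)$ be a connected undirected graph of bounded degree, and write $i\sim j$ for neighbors. For a function $\phi$ on $\mathcal V$, put
$$
\|\phi\|^2=\sum_i|\phi_i|^2,\qquad \D(\phi)=\sum_{\{i,j\}\in\mathcal E}|\phi_i-\phi_j|^2 .
$$
Let $p_t(i,j)$ be the transition probability of the walk that crosses each edge at rate one. The {\it truncated Green function} is
\begin{equation}\label{green}
g_T(o)=\int_0^\infty e^{-t/T}p_t(o,o)\,dt=\sup_{\phi\ne0}\frac{\phi_o^2}{\D(\phi)+\|\phi\|^2/T}.
\end{equation}
The supremum may be taken over finitely supported or over square summable $\phi$. The graph is {\it recurrent} if $g_T(o)\to\infty$ as $T\to\infty$, and {\it transient} otherwise. This does not depend on $o$. Finite graphs are recurrent, and by P\'olya's theorem $\Z^d$ is recurrent exactly when $d\le2$.

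On $\Z^d$ we measure distance between nodes in the maximum norm. We write $B(R)$ for the cube of radius $R$ about the origin, and $|B|$ for the number of nodes in a cube $B$. The following inequalities are standard.

\begin{lem}\label{lattice}
There is $C=C(d)$ such that the following hold for functions $f$ on $\Z^d$ and cubes $B$ of radius $R\ge2$. The sums $\sum_{\mathcal E(B)}$ run over the edges $\{k,l\}$ inside $B$.

(i) (Nash) $\|f\|^{2+4/d}\le C\,\D(f)\,(\sum_k|f_k|)^{4/d}$ for summable $f$.

(ii) (Poincar\'e) $|B|^{-1}\sum_{k,l\in B}|f_k-f_l|^q\le CR^q\sum_{\mathcal E(B)}|f_k-f_l|^q$ for $q=1,2$.

(iii) (Resistance) $\max_{k,l\in B}|f_k-f_l|^2\le C\rho\sum_{\mathcal E(B)}|f_k-f_l|^2$, where $\rho=R$ if $d=1$ and $\rho=\log R$ if $d=2$.
\end{lem}

For a nonempty closed convex set $K\subset\R^m$, let $P_K$ be the projector onto $K$ and $|x|_K=|x-P_K(x)|$. The function $|x|_K^2$ is convex with gradient $2(x-P_K(x))$. Hence
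\begin{equation}\label{convex}
2\langle x-z,P_K(x)-x\rangle\le|z|_K^2-|x|_K^2,\qquad x,z\in\R^m .
\end{equation}

\begin{lem}[Ishikawa \cite{ish}]\label{ishikawa}
Let $S'$ be a nonexpansive self-map of a Banach space, and let $S=\alpha I+(1-\alpha)S'$ with $0<\alpha<1$. If the sequence $S^nx$ is bounded, then $S^{n+1}x-S^nx\to0$ in norm.
\end{lem}

\section{Problem Formulation and Main Results}

\subsection{Multi-agent Model}

Each node $i$ of $\G$ is an agent with a state $x_i\in\R^m$ and a set $X_i\subset\R^m$. We take $m\ge2$, although only the lower bounds and necessity statements use this. The following assumptions hold throughout.

\medskip
\noindent{\bf A1} {\it (Bounded Degree)} $\G$ is connected, finite or countable, and has at least two nodes. All degrees are at most $\Delta$.

\noindent{\bf A2} {\it (Symmetric Persistent Weights)} The weights $a_{ij}(t)=a_{ji}(t)\in[0,a^*]$ are measurable and vanish unless $i\sim j$. There are $\tau,a_*>0$ such that $\int_t^{t+\tau}a_{ij}(s)\,ds\ge a_*$ for all $i\sim j$ and all $t\ge0$.

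\noindent{\bf A3} {\it (Nonempty Intersection)} The sets $X_i$ are closed and convex, and $X_\cap=\bigcap_iX_i$ is nonempty.
\medskip

Links may be switched off, no dwell time is needed, and $X_\cap$ may be unbounded. Unless indicated otherwise, $c$ and $C$ denote positive constants depending only on $\Delta,a_*,a^*,\tau$.

\subsection{Distributed Control}

The agents follow the control law of \cite{sjh}:
\begin{equation}\label{flow}
\dot x_i=\sum_{j\sim i}a_{ij}(t)(x_j-x_i)+P_{X_i}(x_i)-x_i,\qquad i\in\mathcal V .
\end{equation}
Initial states satisfy $\sup_i|x_i(0)|<\infty$. The right side is globally Lipschitz in the supremum norm, so there is a unique solution that is bounded on bounded time intervals.

\begin{defn}
System (\ref{flow}) achieves an {\it optimal consensus} if, for every bounded initial state and all fixed $i,j$,
$$
|x_i(t)|_{X_\cap}^2+|x_i(t)-x_j(t)|^2\to0\qquad(t\to\infty).
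$$
It achieves an {\it optimal consensus in the mean} if the average of this quantity over $[0,T]$ tends to zero as $T\to\infty$.
\end{defn}

The first property implies the second. By convexity, the second implies that the running averages of the states reach an optimal consensus.

We measure the progress of agent $i$ by the squared residual
$$
r_i=|x_i|_{X_i}^2+\sum_{j\sim i}\big(|x_i|_{X_j}^2+|x_i-x_j|^2\big).
$$
For a given graph and given weights, let
$$
E_T(o)=\sup\frac1T\int_0^Tr_o(t)\,dt .
$$
The supremum is over all sets satisfying A3 with $0\in X_\cap$ and all initial states with $\sup_i|x_i(0)|\le1$. Every problem takes this normalized form after a translation and a scaling.

\subsection{Main Results}

The first theorem gives the exact order of the worst-case residual, on finite and infinite graphs alike.

\begin{thm}\label{rate}
For every node $o$ and every $T\ge\tau$,
$$
\frac{c}{g_T(o)}\le E_T(o)\le\frac{C}{g_T(o)} .
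$$
\end{thm}

\begin{remark}
On a $d$-dimensional grid with equal sides and $N$ nodes, $p_t(o,o)$ has the order $(1+t)^{-d/2}+1/N$. For $T\ge\max\{2,\tau\}$, the quantity $1/E_T(o)$ therefore has the order
$$
\sqrt T+T/N\quad(d=1),\qquad \log T+T/N\quad(d=2),\qquad 1+T/N\quad(d\ge3).
$$
In three dimensions, the worst-case residual remains of order one for a time proportional to the number of agents.
\end{remark}

\begin{thm}\label{mean}
System (\ref{flow}) achieves an optimal consensus in the mean for all sets satisfying A3 if and only if $\G$ is recurrent. If $\G$ is transient, it fails when two neighbors hold suitable lines and all other agents hold $\R^m$.
\end{thm}

Time averaging can be removed if the switching or the graph is regular.

\begin{thm}\label{point}
(i) Suppose the weights are constant, or periodic with a common period. Then (\ref{flow}) achieves an optimal consensus for all sets satisfying A3 if and only if $\G$ is recurrent.

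(ii) Let $\G=\Z^d$, with any weights satisfying A2. Then (\ref{flow}) achieves an optimal consensus for all sets satisfying A3 if and only if $d\le2$.

(iii) Let $\G=\Z^d$ with any $d$ and any weights satisfying A2. Then (\ref{flow}) achieves an optimal consensus if the sets satisfy A3 and
\begin{equation}\label{density}
\liminf_{R\to\infty}\frac1{|B(R)|}\sum_{i\in B(R)}|z|_{X_i}^2>0\qquad\mbox{for every }z\notin X_\cap .
\end{equation}
\end{thm}

Some restriction of this kind is necessary.

\begin{thm}\label{counter}
There is a recurrent tree with degrees at most four, and a node $o$, with the following property. Let $X_o=\{0\}$ and $X_i=\R^m$ for $i\ne o$. For every $\varepsilon\in(0,1)$ there are symmetric, piecewise constant weights, with dwell time at least one and
$$
1-\varepsilon\le a_{ij}(t)\le1\qquad\mbox{for all }i\sim j\mbox{ and }t\ge0,
$$
under which (\ref{flow}) does not achieve an optimal consensus.
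\end{thm}

\begin{remark}
As in \cite{sjh}, the weights may depend on the state in the upper bound of Theorem \ref{rate} and in the convergence statements of Theorems \ref{mean} and \ref{point}(ii), (iii). It suffices that A2 holds along the trajectory.
\end{remark}

\begin{remark}\label{pinned}
The finite theory of \cite{sjh} allows asymmetric weights and, for bidirectional links, arbitrarily long silences. Each of these can prevent optimal consensus on every infinite graph satisfying A1. To see this, take the sets of Theorem \ref{counter} and start all agents at a unit vector $\xi$. Then $x_i=y_i\xi$ with $0\le y_i\le1$. The Feynman--Kac formula gives
\begin{equation}\label{fk}
y_i(t)\ge\mathbb E\big[y_{Z_{t-s}}(s)\,;\ Z\mbox{ avoids }o\mbox{ on }[0,t-s]\big],
\end{equation}
where $Z$ starts at $i$ and jumps from $k$ to $l$ at time $\sigma$ with rate $a_{kl}(t-\sigma)$.

First let $a_{ij}=\lambda>1$ if the neighbor $j$ is farther from $o$ than $i$, and $a_{ij}=1$ for the other neighbors. The walk is reversible, with conductances growing geometrically along a geodesic ray. It is therefore transient, and some $y_i$ stays away from zero.

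Next take unit weights, but switch on the links at $o$ only during widely spaced unit intervals. During a pause, the summable function $1-y$ follows the heat equation on an infinite component of $\G\setminus\{o\}$, where it tends to zero. Long enough pauses give $\limsup_t y_i(t)=1$ on that component.
\end{remark}

\section{Optimal Consensus in the Mean}

This section proves Theorems \ref{rate} and \ref{mean}.

\subsection{Dissipation}

Put $(L(t)u)_i=\sum_ja_{ij}(t)(u_j-u_i)$, and let $\Phi(t,s)$ be the transition matrix of $\dot u=L(t)u$. We can write $L(t)=\Delta a^*(M(t)-I)$ with $M(t)$ symmetric and stochastic. The Peano--Baker series then shows that $\Phi(t,s)$ is doubly stochastic, and that its rows and columns have Poisson tails in the graph distance.

Define the dissipation at node $i$ by
$$
e_i=\sum_ja_{ij}(t)|x_j-x_i|^2+|x_i|_{X_i}^2 .
$$
For $z\in\R^m$ and $u_i=|x_i-z|^2$, inequality (\ref{convex}) gives $\dot u_i\le(Lu)_i-e_i+|z|_{X_i}^2$. By variation of constants,
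\begin{equation}\label{duhamel}
|x_k(t)-z|^2+\int_s^t\sum_i\Phi_{ki}(t,\sigma)\big(e_i(\sigma)-|z|_{X_i}^2\big)d\sigma\le\sum_i\Phi_{ki}(t,s)|x_i(s)-z|^2 .
\end{equation}
In particular, a normalized problem has $|x_k(t)|\le1$ for all $k$ and $t$.

The dissipation involves only the active links. Over a time window it also controls the others.

\begin{lem}\label{window}
If $J$ is an interval of length $\tau$ and $t\in J$, then
$$
r_i(t)\le C\int_J\Big(e_i+\sum_{j\sim i}e_j\Big).
$$
Consequently $\int_0^Tr_i\le C\int_0^T(e_i+\sum_{j\sim i}e_j)$ for $T\ge\tau$.
\end{lem}
\pf By Cauchy--Schwarz, $|\dot x_k|^2\le Ce_k$. So the squared oscillation of $x_k$ on $J$ is at most $C\int_Je_k$. Moreover,
$$
\min_J|x_k|_{X_k}^2\le\frac1\tau\int_Je_k,\qquad \min_J|x_i-x_j|^2\le\frac1{a_*}\int_Je_i\quad(j\sim i).
$$
The first claim follows from the triangle inequality. For the second, cover $[0,T]$ by subintervals of length $\tau$ so that almost every point is covered at most twice. \epf

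\subsection{Upper Bound}

\begin{prop}\label{upper}
$E_T(o)\le C/g_T(o)$ for $T\ge\tau$.
\end{prop}
\pf Let $\phi$ be finitely supported with $\phi_o=1$. We use the identity
$$
\langle\phi_i^2x_i-\phi_j^2x_j,x_i-x_j\rangle=|\phi_ix_i-\phi_jx_j|^2-(\phi_i-\phi_j)^2\langle x_i,x_j\rangle .
$$
Together with the symmetry of the weights, (\ref{convex}) and $|x_i|\le1$, it gives
$$
\frac d{dt}\sum_i\phi_i^2|x_i|^2\le-2\sum_{\{i,j\}\in\mathcal E}a_{ij}|\phi_ix_i-\phi_jx_j|^2+2a^*\D(\phi)-|x_o|_{X_o}^2 .
$$
Since $|x_o-x_j|^2\le2|\phi_ox_o-\phi_jx_j|^2+2(\phi_o-\phi_j)^2$, the right side is at most $-e_o+4a^*\D(\phi)$. Thus $\int_0^Te_o\le\|\phi\|^2+4a^*T\D(\phi)$. Optimizing over $\phi$ with (\ref{green}) gives
$$
\frac1T\int_0^Te_o\le\frac C{g_T(o)},
$$
and this holds at every node.

For $j\sim o$, formula (\ref{green}) gives $\sqrt{g_T(o)}\le\sqrt{g_T(j)}+1$ and $g_T(j)\ge(\Delta+1/\tau)^{-1}$. Hence $g_T(o)\le Cg_T(j)$, and Lemma \ref{window} finishes the proof. \epf

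\subsection{Lower Bound}

Fix a neighbor $o'$ of $o$ and an angle $\theta\in(0,1]$. Let $X_o$ be the line spanned by a unit vector $\xi$, and let $X_{o'}$ be a line through the origin at angle $\theta$ to it. Let all other sets be $\R^m$, so that $X_\cap=\{0\}$. Start every agent at $\xi$.

\begin{prop}\label{lower}
For this problem and $T\ge\tau$,
$$
\frac1T\int_0^T|x_o-\xi|^2\le C_0\theta^2g_T(o),
$$
where $C_0$ depends only on $\Delta,a_*,a^*,\tau$.
\end{prop}
\pf We have $|\xi|_{X_{o'}}\le\theta$, and $\xi\in X_i$ for $i\ne o'$. Apply (\ref{duhamel}) with $z=\xi$ and $s=0$, and sum over $k$. The columns of $\Phi$ sum to one, so $y_i=x_i-\xi$ satisfies
$$
\|y(t)\|^2+\int_0^t\sum_ie_i\le\theta^2t .
$$
Lemma \ref{window} then gives $\int_0^T\D(y)\le C\theta^2T$. Applying (\ref{green}) to each coordinate gives $|y_o|^2\le g_T(o)(\D(y)+\|y\|^2/T)$. It remains to integrate over $[0,T]$. \epf

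\noindent{\it Proof of Theorem \ref{rate}.} Only the lower bound remains. Take $\theta^2=1/(4C_0g_T(o))$, enlarging $C_0$ so that $\theta\le1$. By Proposition \ref{lower} and Minkowski's inequality, the average of $|x_o|^2$ over $[0,T]$ is at least $1/4$. The bound follows from
$$
r_o\ge|x_o|_{X_o}^2+|x_o|_{X_{o'}}^2\ge(1-\cos\theta)|x_o|^2 .
$$
\epf

\noindent{\it Proof of Theorem \ref{mean}.} If $\G$ is transient, then $g_T(o)$ is bounded. One choice of $\theta$ in Proposition \ref{lower} therefore keeps the average of $|x_o|^2=|x_o|_{X_\cap}^2$ at least $1/4$ for all $T\ge\tau$.

Let $\G$ be recurrent, and normalize the problem. By Proposition \ref{upper}, the time average of every $r_k$ tends to zero. Following a path from $i$ to $j$ shows the same for $|x_i-x_j|^2$ and $|x_i|_{X_j}^2$.

Given $\varepsilon>0$, the compact set $\{z:|z|\le1,\ |z|_{X_\cap}\ge\varepsilon\}$ is covered by the complements of finitely many sets $X_j$, $j\in F$. Hence there is $K<\infty$ with
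$$
|z|_{X_\cap}^2\le\varepsilon^2+K\sum_{j\in F}|z|_{X_j}^2\qquad(|z|\le1).
$$
So the time average of $|x_i|_{X_\cap}^2$ also tends to zero. \epf

\section{Optimal Consensus without Averaging}

The necessity statements of Theorem \ref{point} follow from Theorem \ref{mean}. This section proves sufficiency. All problems are normalized.

\subsection{Periodic Weights}

\begin{prop}\label{periodic}
If $\G$ is recurrent and the weights have a common period $\omega>0$, then (\ref{flow}) achieves an optimal consensus.
\end{prop}
\pf Put $\lambda=\Delta a^*+1$ and write (\ref{flow}) as $\dot x=\lambda(N_tx-x)$. Each $(N_tx)_i$ is a convex combination of $x_i$, its neighbors, and $P_{X_i}(x_i)$. So $N_t$ is nonexpansive in the supremum norm. By Gronwall's inequality, so is the map $x(0)\mapsto x(t)$. The period map satisfies
$$
Sx(0)=e^{-\lambda\omega}x(0)+\int_0^\omega\lambda e^{-\lambda(\omega-s)}N_sx(s)\,ds .
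$$
It therefore has the form required in Lemma \ref{ishikawa}, with $\alpha=e^{-\lambda\omega}$. Thus $\sup_i|x_i(t+\omega)-x_i(t)|\to0$.

Suppose that some $r_i(t)$ does not tend to zero. Shift the trajectory by suitable multiples of $\omega$. The Arzel\`a--Ascoli theorem and a diagonal argument give a coordinatewise limit. This limit is a bounded periodic solution with $r_i\not\equiv0$, which contradicts Proposition \ref{upper}. Hence every $r_i(t)$ tends to zero. The path and compactness arguments in the proof of Theorem \ref{mean} now give an optimal consensus. \epf

\subsection{Switching Lattices}

The following bounds are proved in the Appendix.

\begin{lem}\label{kernel}
Let $\G=\Z^d$, $t\ge0$ and $s\ge1$, and write $\Phi=\Phi(t+s,t)$.

(a) $\Phi_{ij}\le Cs^{-d/2}$ for all $i,j$.

(b) $\sum_j|i-j|(\Phi_{ij}+\Phi_{ji})\le C\sqrt s$ for all $i$.

(c) For every $A\ge1$ there are $c_A,s_A>0$, independent of $t$, such that $\Phi_{ij}\ge c_As^{-d/2}$ whenever $s\ge s_A$ and $|i-j|\le A\sqrt s$.
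\end{lem}

The idea is to look back from a late time $t$. At some earlier time $t-s$, the agents in a cube of radius much larger than $\sqrt s$ nearly agree on a point of $X_\cap$. The agents outside the cube do not have enough time to disturb this agreement.

\begin{prop}\label{switching}
Let $\G=\Z^d$. If $d\le2$, or if (\ref{density}) holds, then (\ref{flow}) achieves an optimal consensus.
\end{prop}
\pf Fix $A\ge1$. Constants with subscript $A$ may also depend on $A$.

\noindent{\it Step 1: choice of an earlier time.} For a large time $t$, put
$$
B_s=B(A\sqrt s),\qquad W_t(s)=\sum_{i\in B_s}r_i(t-s).
$$
Use Lemma \ref{window}, and Lemma \ref{kernel}(c) with $2A$ in place of $A$. For a suitable $s'_A$ and all $s\in[s'_A,t-\tau]$, they give
$$
s^{-d/2}W_t(s)\le C_A\int_s^{s+\tau}\sum_i\Phi_{0i}(t,t-\sigma)\,e_i(t-\sigma)\,d\sigma .
$$
Integrating and using (\ref{duhamel}) with $z=0$, we obtain
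\begin{equation}\label{scales}
\int_{s'_A}^{t-\tau}s^{-d/2}W_t(s)\,ds\le C_A .
\end{equation}
Set $\gamma(s)=\sqrt s$ if $d=1$, $\gamma(s)=\log s$ if $d=2$, and $\gamma(s)=s^{1-d/2}$ if $d\ge3$. In each case $\int^\infty s^{-d/2}\gamma(s)^{-1}ds=\infty$. By (\ref{scales}) we can therefore choose $s=s(t)\le t$ such that
$$
s\to\infty\quad\mbox{and}\quad\gamma(s)W_t(s)\to0\qquad(t\to\infty).
$$

\noindent{\it Step 2: agreement at that time.} Let $b(t)$ be the average of $x_i(t-s)$ over $B_s$.

If $d\le2$, Lemma \ref{lattice}(iii) gives $\max_{i\in B_s}|x_i(t-s)-b(t)|\to0$. Also $W_t(s)\to0$, so $|b(t)|_{X_j}\to0$ for every fixed $j$. Every cluster point of $b(t)$ thus lies in $X_\cap$.

If $d\ge3$, Lemma \ref{lattice}(ii) shows that the average of $|x_i(t-s)-b(t)|^2$ over $B_s$ tends to zero. Since $W_t(s)/|B_s|\to0$, so does the average of $|b(t)|_{X_i}^2$. By (\ref{density}), every cluster point of $b(t)$ again lies in $X_\cap$.

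In both cases, the point $z(t)=P_{X_\cap}(b(t))$ satisfies $|z(t)|\le1$ and
\begin{equation}\label{agree}
\frac1{|B_s|}\sum_{i\in B_s}|x_i(t-s)-z(t)|^2\to0 .
\end{equation}

\noindent{\it Step 3: propagation.} For a fixed node $k$, (\ref{duhamel}) gives
$$
|x_k(t)-z(t)|^2\le\sum_i\Phi_{ki}(t,t-s)\,|x_i(t-s)-z(t)|^2 .
$$
The part of the sum over $B_s$ tends to zero, by (\ref{agree}) and Lemma \ref{kernel}(a). For large $t$ the rest is at most $C/A$, by Lemma \ref{kernel}(b). The point $z(t)\in X_\cap$ does not depend on $k$, so
$$
\limsup_{t\to\infty}\big(|x_k(t)|_{X_\cap}^2+|x_k(t)-x_l(t)|^2\big)\le C/A
$$
for all $k,l$. Let $A\to\infty$. \epf

Propositions \ref{periodic} and \ref{switching} complete the proof of Theorem \ref{point}.

\section{Failure on a Recurrent Tree}

By (\ref{fk}), we need weights under which a random walk avoids $o$. If its position were known, we could slightly weaken its route back to $o$. The weights must be chosen in advance, however. We therefore attach traps of very different sizes to the tree, so that the time alone tells from which trap the walker can be emerging.

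\subsection{The Tree}

Take the infinite rooted binary tree, with its root in generation $0$, and give the root a parent $o$. Replace the edge entering each vertex of generation $k$ by a path of length $2^k$. The original vertices of the binary tree are called {\it junctions}. Put
$$
\eta_H=\big(\log(H+5)\big)^{-1/2},\qquad \kappa_H=16(H+5)^{-1-\eta_H},\qquad f_H=16\sum_{k\ge H}\kappa_k .
$$
Here $0<\eta_H\le1$ and $\eta_H\to0$, and the series converges. Fix $H_0$ with $f_{H_0}\le1/4$. List the junctions of generation at least $H_0$, generation by generation, as $v_1,v_2,\dots$

Join each $v_n$ by one edge to the root of a new complete binary tree, its {\it reservoir}. The {\it depth} of a node in this reservoir is its distance to $v_n$. An infinite reservoir with unit weights has resistance $2$ from $v_n$ to infinity. From depth $h$, the walk returns to $v_n$ with probability $2^{-h}$.

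We will choose integers $h_1<h_2<\cdots$. In the tree $\T_n$, the first $n$ reservoirs end at depths $h_1,\dots,h_n$, and the others are infinite. In the final tree $\T$, the $n$th reservoir ends at depth $h_n$ for every $n$. All degrees are at most four.

The paths entering generation $k$ of $\T$ supply $2^k$ disjoint cutsets between $o$ and infinity, each with $2^k$ edges. The reciprocals of the sizes of all these cutsets have an infinite sum. So $\T$ is recurrent by the Nash-Williams criterion \cite{lp}.

If $v_n$ has generation $H$, let $c^n$ give weight $1/(1+2\eta_H)$ to the edges on the route from $o$ to $v_n$, and weight $1$ to all other edges. Consider the walk on $\T_n$ with jump rates $c^n$, stopped at $o$.

At every visit to some $v_k$ with $k>n$, this walk has probability at least $1/8$ of entering the reservoir and never returning. Removing these junctions leaves only finite components and infinite reservoirs. So, almost surely, the walk either reaches $o$ or goes to infinity in the reservoir of some $v_k$ with $k>n$. We call $o$ or $v_k$, respectively, its {\it destination} $W$. Put $f(o)=1$, and $f(v)=f_H$ for a junction $v$ of generation $H\ge H_0$.

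\begin{lem}\label{release}
If the walk on $\T_n$ with rates $c^n$ starts at $v_n$ or in its reservoir, then $\mathbb Ef(W)\le f(v_n)$.
\end{lem}
\pf The reservoir of $v_n$ is finite, so we may start at $v_n$. Let $H$ be its generation and $\eta=\eta_H$. We first show that
\begin{equation}\label{hit}
\mathbb P(W=o)\le\kappa_H .
\end{equation}
Let $u_0,\dots,u_H=v_n$ be the junctions on the route, and let $u_{-1}=o$.

Consider a branch that leaves $u_k$ through a child off the route. Send a unit flow into it, split it equally down to generation $H+1$, and let it enter the infinite reservoirs there. Each of these $H-k+1$ generations contributes energy $2^{k+1}$, and the reservoirs contribute at most $2$. The conductance of the branch to infinity is therefore at least
$$
2^{-k-1}/h,\qquad\mbox{where }h=H-k+2 .
$$
There is one such branch for $k<H$, and there are two for $k=H$. Let $\sigma_k$ be their total conductance at $u_k$. The probability $q_k$ of reaching $o$ from $u_k$ satisfies $q_{-1}=1$ and
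\begin{equation}\label{ladder}
\frac{2^{-k}}{1+2\eta}(q_{k-1}-q_k)+\frac{2^{-k-1}}{1+2\eta}(q_{k+1}-q_k)-\sigma_kq_k=0,\qquad0\le k\le H,
\end{equation}
where the middle term is absent for $k=H$.

Define $F_2=1$ and $F_{h+1}=F_h(1+(1+\eta)/h)$. Substitute $F_{H-k+2}$ for $q_k$ in the left side of (\ref{ladder}), and multiply by $2^{k+1}(1+2\eta)h/F_h$. For $k<H$ the result is at most
$$
2(1+\eta)-\frac{(1+\eta)h}{h+\eta}-(1+2\eta)\le0 .
$$
For $k=H$ it is at most $2(1+\eta)-2(1+2\eta)\le0$. The maximum principle now gives
$$
q_H\le\frac{F_2}{F_{H+3}}\le\exp\Big(-\sum_{h=2}^{H+2}\frac{1+\eta}{h+2}\Big)\le\Big(\frac4{H+5}\Big)^{1+\eta}\le\kappa_H ,
$$
which is (\ref{hit}).

The two paths from $v_n$ to its children have total conductance $2^{-H}$, and the path to its parent has less. So the walk reaches a child before the parent with probability at least $1/2$. Hence $W$ has generation $H+1$ with probability at least $1/16$. Any destination other than $o$ has generation at least $H$. Therefore
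$$
\mathbb Ef(W)\le\kappa_H+f_H-\tfrac1{16}(f_H-f_{H+1})=f_H .
$$
\epf

\subsection{The Switching Signal}

\begin{prop}\label{escape}
The depths $h_n$ and times $0=t_1<t_2<\cdots$, with $t_{n+1}\ge t_n+1$, can be chosen with the following property. The walk on $\T$ that starts at $v_1$ and has rates $c^n$ on $[t_n,t_{n+1})$ avoids $o$ forever with probability at least $1/2$.
\end{prop}
\pf Put $\delta_n=2^{-n-4}$ and $h_1=1$. Suppose $t_1,\dots,t_n$ and $h_1,\dots,h_n$ have been chosen. Let $Z^n$ be the walk on $\T_n$ from $v_1$, stopped at $o$, that follows the schedule until $t_n$ and keeps the rates $c^n$ afterwards. Let $W_n$ be its destination, and put $V_n=\mathbb Ef(W_n)$. Lemma \ref{release} gives $V_1\le1/4$.

Choose $t_{n+1}\ge t_n+1$ so large that the following holds with probability at least $1-\delta_n$. At time $t_{n+1}$, the walk $Z^n$ is either at $o$ or at depth at least $n+4$ in the reservoir of $W_n$.

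Next choose $h_{n+1}>h_n$ so large that $Z^n$ makes at least $h_{n+1}$ jumps by time $t_{n+1}$ with probability at most $\delta_n$. Outside this event, the truncation of the remaining reservoirs is not noticed. So $Z^n$, $Z^{n+1}$ and the stopped walk on $\T$ can be coupled to agree until $t_{n+1}$, except with probability $\delta_n$.

Suppose that at time $t_{n+1}$ the walk $Z^{n+1}$ is at depth at least $n+4$ in the reservoir of $v_k$, where $k>n$. If $k=n+1$, then the conditional expectation of $f(W_{n+1})$ is at most $f(v_k)$, by Lemma \ref{release}. If $k>n+1$, then $W_{n+1}=v_k$ except with probability $\delta_n$. Since $0\le f\le1$, we conclude that
$$
V_{n+1}\le V_n+3\delta_n .
$$
The walk on $\T$ therefore reaches $o$ by time $t_{n+1}$ with probability at most
$$
V_n+\delta_n\le\frac14+3\sum_{k\ge1}\delta_k<\frac12 .
$$
Let $n\to\infty$. \epf

\noindent{\it Proof of Theorem \ref{counter}.} Use the tree $\T$ of Proposition \ref{escape}. Given $\varepsilon$, choose $n_0$ such that all weights $c^n$ with $n\ge n_0$ lie in $[1-\varepsilon,1]$. Discard the schedule before $t_{n_0}$, and call the rest $c(t)$, $t\ge0$.

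By the Markov property, there is a node $i$ from which the walk $Z$ with rates $c(t)$ avoids $o$ forever with probability at least $1/2$. On that event its distance from $o$ tends to infinity almost surely. Indeed, from any fixed node the chance of reaching $o$ within one time unit is bounded below, uniformly in time.

Start all agents at a unit vector $\xi$, and write $x_j=y_j\xi$ as in Remark \ref{pinned}. We define the weights successively on intervals $[s_k,s_{k+1})$, with $s_0=0$. Suppose they are defined until $s_k$. The jump rates are bounded, so (\ref{fk}) gives $y_j(s_k)\ge1/2$ for all $j$ far enough from $o$. Hence there is a switching time $t'\ge1$ of $c$ such that
$$
\mathbb P\big(Z\mbox{ avoids }o\mbox{ on }[0,t'],\ y_{Z_{t'}}(s_k)\ge1/2\big)\ge1/4 .
$$
Put $s_{k+1}=s_k+t'$, and use the reversed schedule $a(t)=c(s_{k+1}-t)$ between $s_k$ and $s_{k+1}$. Then (\ref{fk}) gives
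$$
|x_i(s_{k+1})|_{X_\cap}=y_i(s_{k+1})\ge1/8
$$
for every $k$. The weights are symmetric, lie in $[1-\varepsilon,1]$, and have dwell time at least one. \epf

\section{Conclusions}

On graphs of bounded degree with symmetric persistent weights, the worst-case time-averaged residual of the consensus--projection flow is determined, up to constants, by the Green function of the graph. Recurrence is the exact condition for optimal consensus in the mean. It is also exact without averaging for periodic weights and for switching lattices. On general recurrent graphs, arbitrarily small fluctuations of the weights can prevent the states from converging, although their running averages still reach an optimal consensus. We have not characterized the graphs on which every admissible switching signal succeeds without averaging, and we leave this question open.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{kernel}}

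\medskip
Extend the weights by $a^*$ on every edge for negative times, which preserves A2. Each column of $\Phi$ solves $\dot p=Lp$ with a unit mass as initial state. By symmetry of $L$, each row solves the same equation with time-reversed weights, which also satisfy A2. Estimates for such a solution $p$ therefore apply to both rows and columns.

\medskip
\noindent{\it Part (a).} Let $Q(s)=\|p(s)\|^2$. Apply Lemma \ref{window} with all sets equal to $\R$, and then Lemma \ref{lattice}(i):
$$
Q(s)-Q(s+\tau)=\int_s^{s+\tau}\sum_ie_i\ge c\,\D(p(s))\ge c\,Q(s)^{1+2/d}.
$$
Hence $Q(s)\le Cs^{-d/2}$. Split $\Phi(t+s,t)$ at the middle time and apply Cauchy--Schwarz.

\medskip
\noindent{\it Part (b).} Let $p$ start at $i$, and put
$$
m_1=\sum_k|k-i|p_k,\qquad S=-\sum_kp_k\log p_k,\qquad I=\sum_{\{k,l\}\in\mathcal E}a_{kl}\frac{(p_k-p_l)^2}{p_k+p_l},
$$
with $0/0=0$. These are finite because $p$ has Poisson tails.

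The inequality $(a-b)(\log a-\log b)\ge(a-b)^2/(a+b)$ gives $\int_s^{2s}I\le S(2s)-S(s)$. To justify the differentiation where $p_k=0$, replace $p\log p$ by $(p+\delta)\log(p+\delta)-\delta\log\delta$ and let $\delta\downarrow0$. Also,
$$
|\dot m_1|\le\sum_{\{k,l\}\in\mathcal E}a_{kl}|p_k-p_l|\le C\sqrt I .
$$
It follows that
$$
m_1(2s)\le m_1(s)+C\sqrt{s\,(S(2s)-S(s))}.
$$
Part (a) gives $S(s)\ge\frac d2\log s-C$. Gibbs' inequality, with the distribution proportional to $e^{-|k-i|/(1+m_1)}$, gives $S\le d\log(1+m_1)+C$. Thus $\mu(s)=(1+m_1(s))/\sqrt s$ satisfies
$$
\sqrt2\,\mu(2s)\le\mu(s)+C\sqrt{1+\log^+\mu(2s)}\le\mu(s)+\tfrac15\mu(2s)+C .
$$
Since $\sqrt2-\frac15>1$ and $\mu\le C$ on $[1,2]$, we obtain $\mu\le C$ on $[1,\infty)$.

\medskip
\noindent{\it Part (c).} Let $J=[s/3,2s/3]$. For $\sigma\in J$, put
$$
p_k(\sigma)=\Phi_{kj}(t+\sigma,t),\qquad \tilde p_k(\sigma)=\Phi_{ik}(t+s,t+\sigma).
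$$
Then $\Phi_{ij}(t+s,t)=\sum_kp_k(\sigma)\tilde p_k(\sigma)$.

Take $s$ large. By (b), a cube $B$ about $j$ of radius $R=C_A\sqrt s$ carries at least half the mass of both $p$ and $\tilde p$ throughout $J$. By (a), $|B|p_k\le C_A$. Consequently,
\begin{equation}\label{fraction}
|B|p_k(\sigma)\ge1/4\ \mbox{ on a fraction at least }c_A\mbox{ of }B,\mbox{ for every }\sigma\in J.
\end{equation}

Fix $\ell\ge3$, and put $\delta=e^{-\ell}$ and $u=\delta+|B|p$. Choose $\phi:\Z^d\to[0,1]$ equal to one within distance $R+1$ of $j$ and zero beyond distance $3R$, with $|\phi_k-\phi_l|\le1/R$ on edges. Direct calculation gives
$$
\frac d{d\sigma}\sum_k\phi_k^2\log u_k=\sum_{\{k,l\}\in\mathcal E}a_{kl}\Big[\Big(\phi_k\sqrt{u_l/u_k}-\phi_l\sqrt{u_k/u_l}\Big)^2-(\phi_k-\phi_l)^2\Big].
$$
Write $\chi_{kl}=(u_k-u_l)^2/(u_ku_l)$ and $b_k=\sum_la_{kl}\chi_{kl}$. Since $\delta\le u\le C_A$, integration over $J$ gives
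$$
\int_J\sum_{k\in B}b_k\le C_A|B|\ell .
$$
So the average of $b_k$ over $J\times B$ is at most $C_A\ell/s$.

We have the elementary bounds $|u_l/u_k-1|\le\sqrt{\chi_{kl}}+\chi_{kl}$ and $|\log(u_l/u_k)|\le\sqrt{\chi_{kl}}$. They imply
$$
\Big|\frac d{d\sigma}\log u_k\Big|\le C(\sqrt{b_k}+b_k),\qquad a_{kl}|\log u_k-\log u_l|\le C\sqrt{b_k}.
$$
Let $k\sim l$, and let $J'\subset J$ be an interval of length $\tau$. Arguing as in Lemma \ref{window}, we get
$$
\max_{J'}|\log u_k-\log u_l|\le C\int_{J'}\big(\sqrt{b_k}+b_k+\sqrt{b_l}+b_l\big).
$$
Sum over the edges of $B$ and over intervals covering $J$, and apply Lemma \ref{lattice}(ii) with $q=1$. For $s\ge\ell$, this gives
$$
\frac1{|J|}\int_J\frac1{|B|^2}\sum_{k,l\in B}|\log u_k-\log u_l|\le C_AR\Big(\sqrt{\ell/s}+\ell/s\Big)\le C_A\sqrt\ell .
$$

If $|B|p_k\le\delta$ and $|B|p_l\ge1/4$, then $|\log u_k-\log u_l|\ge\ell-\log8$. By (\ref{fraction}), the fraction of $J\times B$ on which $|B|p_k\le\delta$ is therefore at most $C_A\sqrt\ell/(\ell-\log8)$. Choose $\ell$, depending on $A$ and the constants in A1 and A2, so that this is at most $1/4$.

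The same argument applies to $\tilde p$. Hence, at some $\sigma\in J$, both $p_k$ and $\tilde p_k$ exceed $\delta/|B|$ on at least half of $B$. For all sufficiently large $s$ we conclude that
$$
\Phi_{ij}(t+s,t)\ge\frac{\delta^2}{2|B|}\ge c_As^{-d/2}.
$$
\epf

\end{document}
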